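\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}

\begin{document}
\title{How many quantile levels identify a generalized lambda distribution?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantile index regression fits a parametric quantile function at finitely many levels and extrapolates it to the tails. This requires that the fitted levels determine the whole function. This paper finds the exact number of levels needed for the generalized lambda distribution. When both tail indices are at most one, any four levels suffice. When the tail indices are unrestricted, any seven levels suffice and six may fail. For the five-parameter lambda distribution the two numbers are five and eight, and the threshold of one cannot be raised for either family. Below the threshold, moments and L-moments also determine the distribution. Moreover, for a single population, the nonconvex composite quantile loss has no stationary point other than the truth, and all stationary points of its sample version are root-$n$ consistent without a compactness condition.
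\end{abstract}

\textit{Keywords}: Chebyshev system; Composite quantile regression; Fewnomial; Identification; Quantile index regression.

\section{Introduction}

The generalized lambda distribution of \cite{FKML} has an explicit quantile function with a separate index for each tail. It is therefore a natural building block for the quantile index regression (QIR) of \cite{ZSLT}, in which the indices of a quantile function depend on covariates. The QIR model is fitted by composite quantile regression \citep[CQR;][]{ZY} at $K$ fixed levels, and the fit is then used at more extreme levels. Its theory rests on Assumption 1 of \cite{ZSLT}: different index vectors must give different quantiles at one of the $K$ levels. If two members of the family agree at these levels and differ elsewhere, the CQR loss cannot choose between their predictions at any sample size.

Lemma 1 of \cite{ZSLT} verifies this assumption, with $K\geq4$, for the symmetric Tukey lambda distribution with a tail index below one; see also Proposition 1 in the journal version \citep{ZZSL}. \cite{ZSLT} suggest the generalized lambda distribution when both tails are of interest, but give no number of levels for it. This paper asks what that number is.

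Two lines of earlier work bear on the question. The first concerns the fitting of lambda distributions by percentiles \citep{KD}, L-moments \citep{KN} and other criteria. The resulting nonlinear problems are solved numerically, often from a grid of starting values; see \cite{DP} for a recent comparison that includes matching five quantiles. \cite{ZS} discuss identification from the whole distribution, which does not tell us what finitely many quantiles determine.

The second is the theory of fewnomials \citep{Kh,LRW}. The derivative of the difference between two generalized lambda quantile functions is a sum of four terms of the form $c\tau^a(1-\tau)^b$. The best general bound known to us, due to \cite{ET}, allows such a sum eleven zeros in $(0,1)$, and hence shows that thirteen levels suffice. For the sums that arise here, Rolle's theorem and Descartes' rule of signs reduce thirteen to nine; see Lemma \ref{lem:descartes}. The exact numbers are smaller, and they depend on the signs of the coefficients and on the ties among them.

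This paper makes three contributions.
\begin{itemize}
\item[(a)] Section 2.2 shows that, for tail indices at most one, any four levels determine a generalized lambda distribution, and any five determine its five-parameter extension. The same numbers of moments or L-moments also suffice.
\item[(b)] Section 2.3 shows that unrestricted tail indices cost exactly three more levels in both families. This is the main technical result. It replaces the bound of eleven zeros by sharp bounds of five and six sign changes.
\item[(c)] Section 3.1 uses (a) to locate all stationary points of the CQR loss for a single population, over a noncompact parameter space.
\end{itemize}

Section 4 gives two examples in which identification fails, and Section 5 concludes. The proofs are in the Appendix. Throughout, vectors are in boldface, $\|\cdot\|$ is the Euclidean norm, $\top$ denotes the transpose, and a prime denotes a derivative.

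\section{Identification of lambda distributions}

\subsection{Generalized lambda index model}

For $0<\tau<1$, consider the quantile function
\begin{equation}\label{eq:Q}
Q(\tau,\btheta)=\theta_1+\theta_2\left\{(1-\theta_5)\frac{\tau^{\theta_3}-1}{\theta_3}-(1+\theta_5)\frac{(1-\tau)^{\theta_4}-1}{\theta_4}\right\},
\end{equation}
where $\theta_1,\theta_3,\theta_4\in\mathbb{R}$, $\theta_2>0$ and $|\theta_5|<1$. A fraction is read as a logarithm when its \emph{tail index}, $\theta_3$ or $\theta_4$, is zero. These functions form the five-parameter lambda family $\cG_5$ of \cite{Gil}. Fixing $\theta_5=0$ gives the generalized lambda family $\cG_4$, and further setting $\theta_3=\theta_4$ gives the Tukey lambda family.

Let $d\in\{4,5\}$ be the number of indices. Denote by $\cG_d^*$ the subfamily of $\cG_d$ with $\theta_3,\theta_4\leq1$, which is the restriction that \cite{ZSLT} place on the Tukey tail index. Let $\Theta_d\subset\mathbb{R}^d$ be the open set of index vectors with $\theta_3,\theta_4<1$. We say that levels $0<\tau_1<\cdots<\tau_K<1$ \emph{determine} a family if any two of its members that agree at these levels agree on $(0,1)$. The following lemma relates the function to its indices.

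\begin{lemma}\label{lem:coincide}
Different vectors in $\Theta_d$ give different quantile functions. In $\cG_4$, two different index vectors can give the same quantile function only if their tail indices $(\theta_3,\theta_4)$ are $(1,1)$ and $(2,2)$, or $(2,3)$ and $(3,2)$.
\end{lemma}

The first exception is the uniform distribution, as noted by \cite{ZS}. The second, which should be added to their list, comes from the identity
\begin{equation}\label{eq:identity}
\tau+(1-\tau)^2=\tau^2+(1-\tau).
\end{equation}

For a response $Y$ and covariates $\bX$, the QIR model is
\begin{equation}\label{eq:qir}
Q_Y(\tau|\bX)=Q(\tau,\btheta(\bX,\bbeta_0)),\quad \tau\in\mathcal{I},\qquad \theta_j(\bX,\bbeta)=g_j(\bX^\top\bbeta_j),
\end{equation}
where $\bbeta=(\bbeta_1^\top,\ldots,\bbeta_d^\top)^\top$, each $g_j$ has a continuous and nonvanishing derivative, and the interval $\mathcal{I}$ contains the $\tau_k$'s in its interior. Write $Q_k(\bbeta)=Q(\tau_k,\btheta(\bX,\bbeta))$ and $\rho_\tau(u)=u\{\tau-I(u<0)\}$. The population CQR loss, centered so that $Y$ needs no moment, is
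\[
\bar L(\bbeta)=\sum_{k=1}^K E\Big(E\big[\rho_{\tau_k}\{Y-Q_k(\bbeta)\}-\rho_{\tau_k}\{Y-Q_k(\bbeta_0)\}\,\big|\,\bX\big]\Big)\in[0,\infty].
\]

\subsection{Tail indices at most one}

\begin{theorem}\label{thm:restricted}
Let $d=4$ or $5$. Levels $\tau_1<\cdots<\tau_K$ determine $\cG_d^*$ if and only if $K\geq d$. Moreover, for any $d$ distinct levels, the matrix $\{\partial Q(\tau_k,\btheta)/\partial\theta_j\}_{1\leq k,j\leq d}$ is nonsingular at every $\btheta\in\Theta_d$.
\end{theorem}

Thus the four levels that \cite{ZSLT} use for the Tukey lambda distribution already allow a second, free tail index. The levels may lie anywhere, even all in one tail. Example \ref{ex:threshold} below shows that the theorem fails if the bound of one on the tail indices is replaced by any larger number.

The asymptotic normality in Theorem 3 of \cite{ZSLT} assumes both identification and the positive definiteness of
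\[
\Omega_1=\sum_{k=1}^K E\left[f_Y\{Q_k(\bbeta_0)|\bX\}\frac{\partial Q_k(\bbeta_0)}{\partial\bbeta}\frac{\partial Q_k(\bbeta_0)}{\partial\bbeta^\top}\right],
\]
where $f_Y$ is the conditional density. Both conditions can now be verified.

\begin{corollary}\label{cor:qir}
Suppose that model \eqref{eq:qir} holds, $(g_1,\ldots,g_d)$ takes values in $\Theta_d$, and $E(\bX\bX^\top)$ is finite and positive definite. If $K\geq d$, then $\bbeta_0$ is the only minimizer of $\bar L$, and $\Omega_1$ is positive definite whenever it is finite.
\end{corollary}

The classical crossing argument for moments \citep{KS} gives a second consequence, which also covers the L-moments of \cite{Hos}.

\begin{corollary}\label{cor:moments}
Two members of $\cG_d^*$ are identical if their first $d$ moments exist and agree, or if their first $d$ L-moments exist and agree.
\end{corollary}

In particular, for the generalized lambda distribution, skewness and kurtosis determine $(\theta_3,\theta_4)$ within $(-1/4,1]^2$, and L-skewness and L-kurtosis determine it within $(-1,1]^2$.

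\subsection{Unrestricted tail indices}

Tail indices above one give densities that stay positive at an endpoint of the support, including U-shaped ones. They cannot be excluded when, for example, the tail indices have the identity link.

\begin{theorem}\label{thm:full}
\textup{(i)} Any seven levels determine $\cG_4$. Some sets of six levels do not, and no set of five levels does.

\textup{(ii)} Levels $\tau_1<\cdots<\tau_K$ determine $\cG_5$ if and only if $K\geq8$.
\end{theorem}

Consequently, if $K\geq d+3$, every minimizer of $\bar L$ gives the true conditional quantile at every level in $\mathcal{I}$, almost surely, whatever the links and the covariate distribution. The failure of all sets of five levels in (i), and of all sets of seven in (ii), comes from perturbing identity \eqref{eq:identity}. The failure of six levels has a different source, given in Example \ref{ex:six}.

\section{Implementation issues}

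\subsection{Stationary points of the loss}

The CQR loss is nonconvex, so identification alone does not prevent a descent algorithm from stopping far from the truth. We consider this problem for a single population with index vector $\btheta_0\in\Theta_d$. The result applies group by group to a saturated design with categorical covariates.

Let $\ell_1,\ldots,\ell_K$ be convex functions on $\mathbb{R}$ that attain their minima, and let $L(\btheta)=\sum_{k=1}^K\ell_k\{Q(\tau_k,\btheta)\}$. This covers population and sample CQR with any positive weights, as well as least squares on sample quantiles. Call $\btheta\in\Theta_d$ \emph{stationary} if
\begin{equation}\label{eq:stationary}
\sum_{k=1}^K\psi_k\frac{\partial Q(\tau_k,\btheta)}{\partial\btheta}=\mathbf{0}
\end{equation}
for some subgradients $\psi_k$ of $\ell_k$ at $Q(\tau_k,\btheta)$. Every local minimizer is stationary.

\begin{theorem}\label{thm:stationary}
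Let $K\geq d$. There exist $C,e_0>0$, depending only on $\btheta_0$ and the levels, with the following property. If $0\leq e\leq e_0$ and, for each $k$, all minimizers of $\ell_k$ are within $e$ of $Q(\tau_k,\btheta_0)$, then every stationary point $\btheta\in\Theta_d$ satisfies $\|\btheta-\btheta_0\|\leq Ce$.
\end{theorem}

Taking $e=0$ shows that $\btheta_0$ is the only stationary point of the population CQR loss. For an i.i.d.\ sample of size $n$, the minimizers of $\ell_k(q)=\sum_{i=1}^n\rho_{\tau_k}(Y_i-q)$ are the sample $\tau_k$-quantiles. The empirical distribution function is uniformly within $h$ of the true one with probability at least $1-2\exp(-2nh^2)$ \citep{Mas}. On this event and for small $h$, these quantiles lie between $Q(\tau_k-h,\btheta_0)$ and $Q(\tau_k+h,\btheta_0)$. Hence there exist $C_0,h_0>0$ such that, for all $n$ and $0<h\leq h_0$,
\[
P\big(\|\btheta-\btheta_0\|\leq C_0h\text{ for every stationary }\btheta\in\Theta_d\big)\geq1-2\exp(-2nh^2).
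\]
All stationary points are therefore simultaneously within $O_p(n^{-1/2})$ of the truth.

\subsection{Selection of levels and links}

With links that keep the tail indices below one, identification requires only $K\geq d$, and the positions of the levels can be chosen for efficiency alone. With other links, $K\geq d+3$ is a safe choice. The value $K=10$ in the numerical studies of \cite{ZSLT} is thus large enough for all families considered here. Matching five quantiles of a five-parameter lambda distribution has at most one exact solution in $\cG_5^*$, but no placement of the five levels guarantees this in $\cG_5$.

\section{Examples of non-identification}

\begin{example}\label{ex:threshold}
Take any $1<\lambda<\widetilde\lambda<1/\log2$, and consider the difference of two Tukey lambda quantile functions,
\[
f(\tau)=\tau^\lambda-(1-\tau)^\lambda-\kappa\{\tau^{\widetilde\lambda}-(1-\tau)^{\widetilde\lambda}\}.
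\]
For $\kappa=1$ we have $f(1/2)=f(1)=0$, $f'(1/2)=4(\lambda2^{-\lambda}-\widetilde\lambda2^{-\widetilde\lambda})<0$ and $f'(1)=\lambda-\widetilde\lambda<0$. So $f$ takes a negative and then a positive value on $(1/2,1)$. Increasing $\kappa$ slightly keeps these signs and makes $f(1)<0$. Since $f(1-\tau)=-f(\tau)$, the two quantile functions then agree at five levels, with tail indices arbitrarily close to one.
\end{example}

\begin{example}\label{ex:six}
For $n>3$, let $Q_n,\widetilde Q_n\in\cG_4$ have $(\theta_2,\theta_3,\theta_4)$ equal to
\[
(1,\ 2,\ 1-3/n)\quad\text{and}\quad(1.9,\ 1+1.75^n,\ 1-2/n),
\]
respectively, with locations chosen so that $Q_n(1)=\widetilde Q_n(1)$. Then
\[
f_n(y):=\frac{\widetilde Q_n(1-y)-Q_n(1-y)}{y}=\frac1y\int_0^y\Big[1-u+u^{-3/n}-1.9\big\{(1-u)^{1.75^n}+u^{-2/n}\big\}\Big]du.
\]
As $n\to\infty$, we have $f_n(1/2)\to-0.15$ and, for $\omega>1$ with $\omega\neq1.75$,
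\[
f_n(\omega^{-n})\to1+\omega^3-1.9\{I(\omega>1.75)+\omega^2\}.
\]
At $\omega=1.1$, $1.25$, $1.5$, $2$ and $3$, the limits are $0.032$, $-1/64$, $0.1$, $-0.5$ and $9$. For large $n$, the function $\widetilde Q_n-Q_n$ thus has signs $-,+,-,+,-,+$ at six increasing levels. Lowering the location of $\widetilde Q_n$ slightly keeps these signs and adds a negative one near $\tau=1$. We obtain two different members of $\cG_4$ that agree at six levels.
\end{example}

\section{Conclusions and discussions}

The number of levels that guarantees identification of a lambda distribution with $d=4$ or $5$ indices is $d$ when the tail indices are at most one, and $d+3$ when they are free. This verifies the identification and rank conditions of quantile index regression for lambda structures with two tail indices below one.

Two questions remain. First, Example \ref{ex:six} uses levels very close to one, and we do not know whether some well-placed sets of six levels determine $\cG_4$. Second, Corollary \ref{cor:qir} allows general covariates, but Theorem \ref{thm:stationary} does not. When coefficients are shared across covariate values, their contributions to the gradient may cancel, and our argument does not exclude distant stationary points.

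\renewcommand{\thesection}{A}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\setcounter{equation}{0}
\setcounter{lemma}{0}
\setcounter{subsection}{0}
\section*{Appendix: Technical details}

\subsection{Reduction to sign changes}

Write $x=\tau$, $y=1-x$ and $z=x/y$. A function \emph{shows} a sequence of signs if it takes nonzero values with these signs at increasing values of $x$. Let $N(f)$ be the number of sign changes of $f$ on $(0,1)$. We use two elementary facts.
\begin{itemize}
\item[(F1)] An upper bound on $N$ is preserved under pointwise limits.
\item[(F2)] If $f$ shows an alternating sequence $(\sigma_0,\ldots,\sigma_m)$ on an interval, then $f'$ shows $(\sigma_1,\ldots,\sigma_m)$ in its interior.
\end{itemize}

As in the proof of Lemma 1 of \cite{ZSLT}, we pass to derivatives. If two different members $Q$ and $\widetilde Q$ of $\cG_d$ agree at $K\geq2$ levels, then $D=Q'-\widetilde Q'$ is a nonzero analytic function whose integral vanishes between consecutive levels. Hence $N(D)\geq K-1$. The sufficiency claims in Theorems \ref{thm:restricted} and \ref{thm:full} therefore follow from
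\begin{equation}\label{eq:goal}
N(D)\leq d-2\ \text{ in }\cG_d^*,\qquad N(D)\leq d+1\ \text{ in }\cG_d.
\end{equation}

Note that $Q'=\theta_2\{(1-\theta_5)x^{\theta_3-1}+(1+\theta_5)y^{\theta_4-1}\}$. By (F1), it is enough to prove \eqref{eq:goal} for a dense set of parameters. Let $a_1<a_2$ and $b_1<b_2$ be the exponents of $x$ and $y$ in $D$, and set
\[
\delta=a_2-a_1,\quad \eps=b_2-b_1,\quad S=a_1+a_2-1,\quad T=b_1+b_2-1.
\]
We assume that the four exponents are distinct, that none of $a_1,a_2,b_1,b_2,\delta,\eps$ is an integer, and, for $\cG_d^*$, that all exponents are negative. Up to sign, $D$ is either \emph{concordant}, $D=\Phi+\Psi$, or \emph{discordant}, $D=\Phi-\Psi$, where
\[
\Phi=A_1x^{a_1}-A_2x^{a_2},\qquad\Psi=B_1y^{b_1}-B_2y^{b_2},\qquad A_i,B_i>0.
\]
\emph{Reflection} means interchanging $x$ and $y$, and hence $(\Phi,a_i,\delta,S)$ and $(\Psi,b_i,\eps,T)$. For $d=4$, up to a nonzero factor, the two forms are
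\begin{align}
D&=x^{a_1}+y^{b_1}-\kappa(x^{a_2}+y^{b_2}),\quad\kappa>0,\label{eq:con}\\
D&=x^{a_1}+y^{b_2}-\kappa(x^{a_2}+y^{b_1}),\quad0<\kappa<1.\label{eq:dis}
\end{align}
We may take $\kappa<1$ in \eqref{eq:dis} because reflection replaces $\kappa$ by $1/\kappa$, and $\kappa=1$ is covered by (F1). In \eqref{eq:dis}, $\Phi=x^{a_1}-\kappa x^{a_2}$ is positive on $(0,1)$, and $\Psi=\kappa y^{b_1}-y^{b_2}$.

Primes are derivatives in $x$, except on $\Psi$, where they are in $y$. Where $\Phi\Psi\neq0$, let $P=x\Phi'/\Phi$ and $R=y\Psi'/\Psi$. Whatever the signs of the four coefficients,
\begin{equation}\label{eq:riccati}
\begin{gathered}
x\frac{dP}{dx}=-(P-a_1)(P-a_2),\qquad y\frac{dR}{dy}=-(R-b_1)(R-b_2),\\
H:=\big(\log|\Phi/\Psi|\big)'=\frac Px+\frac Ry.
\end{gathered}
\end{equation}
Let $x_0,y_0\in(0,\infty)$ be the zeros of $\Phi$ and $\Psi$. Then $P=a_2+\delta/\{(x/x_0)^\delta-1\}$. For $x<x_0$ we have $\Phi>0$ and $P<a_1$, for $x>x_0$ we have $\Phi<0$ and $P>a_2$, and $P$ decreases on both intervals. The same holds for $\Psi$ and $R$ as functions of $y$.

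\begin{lemma}\label{lem:basic}
The following bounds hold on $(0,1)$.
\begin{itemize}
\item[(a)] $\Phi-\Psi$ has at most three zeros in the set where $\Phi<0$ and $\Psi<0$.
\item[(b)] If $a_1<0$ and $S\leq0$, then $\Phi-\Psi$ has at most three zeros.
\item[(c)] If $a_1,b_1>0$, then $\Phi+\Psi$ has at most four zeros.
\item[(d)] If $a_2,b_2<0$, then $\Phi+\Psi$ has at most two zeros.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The set is an interval. On it, $P=a_2+\delta\sum_{n\geq1}(x_0/x)^{n\delta}$ is decreasing and convex, so $(yP)''=yP''-2P'>0$. By reflection, $xR$ is also strictly convex. Hence $xyH=yP+xR$ has at most two zeros, and Rolle's theorem applies.

(b) If $x_0+y_0<1$, all zeros lie in the set in (a). If $x_0+y_0=1$, the only zero is $x_0$. Otherwise all zeros lie in the interval where $\Phi,\Psi>0$. There $P<a_1<0$, so $H$ can vanish only on the subinterval where $0<R<b_1$, and it does so exactly when $x/P+y/R=0$. By \eqref{eq:riccati},
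\[
(x/P)''=(2a_1a_2/P-S)(1/P)',\qquad(1/P)'>0.
\]
The first factor is affine in $1/P\in(1/a_1,0)$, with endpoint values $\delta+1$ and $-S$, so it is positive. The corresponding factor for $y/R$ is $2b_1b_2/R-T>2b_2-T=\eps+1$. Thus $x/P+y/R$ is strictly convex, and $H$ has at most two zeros.

(c) The functions $\Phi'$ and $\Psi'$ have the same form as $\Phi$ and $\Psi$, with zeros $x_1<x_0$ and $y_1<y_0$. The derivative of $D=\Phi+\Psi$ is $\Phi'-\Psi'$. If $x_1+y_1<1$, it has at most three zeros by (a). Otherwise its zeros lie in the interval $\{x\leq x_1,\,y\leq y_1\}$. Then $D$ is positive on this interval and strictly monotone on either side of it, so it has at most two zeros.

(d) Let $q_i=A_ix^{a_i}+B_iy^{b_i}$, $\pi_i=A_ix^{a_i}/q_i$ and $\mu_i=(\log q_i)'=-\pi_i|a_i|/x+(1-\pi_i)|b_i|/y$. Then
\[
(\log q_i)''=\Big(\mu_i+\frac{|a_i|}x\Big)\Big(\frac{|b_i|}y-\mu_i\Big)+\frac{\pi_i|a_i|}{x^2}+\frac{(1-\pi_i)|b_i|}{y^2},
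\]
where both factors of the first term are positive. Suppose that $\mu_1=\mu_2$, that is,
\[
\frac{\pi_1|a_1|-\pi_2|a_2|}{x}=\frac{(1-\pi_1)|b_1|-(1-\pi_2)|b_2|}{y}.
\]
Since $|a_1|>|a_2|$ and $|b_1|>|b_2|$, at least one side is positive, and so both are. Each of the three terms of $(\log q_i)''$ is then larger for $i=1$. Every critical point of $\log(q_1/q_2)$ is thus a strict local minimum, so there is at most one. Hence $q_1-q_2=\Phi+\Psi$ has at most two zeros.
\end{proof}

\subsection{Proofs for tail indices at most one}

\begin{proof}[Proof of Lemma \ref{lem:coincide}]
On $\Theta_d$, the behavior of $Q'$ at the two endpoints gives $\theta_3$, $\theta_4$ and $\theta_2(1\mp\theta_5)$, and then $Q$ gives $\theta_1$.

In $\cG_4$, suppose that $f:=x^a-\kappa x^{\tilde a}=\kappa y^{\tilde b}-y^b$ with $(a,b)\neq(\tilde a,\tilde b)$. Then $f\not\equiv0$, and $f$ is analytic at both endpoints, so all exponents are nonnegative integers. By the first expression, $f$ has at most a simple zero at $x=1$, so $\min(b,\tilde b)\leq1$. Similarly, $\min(a,\tilde a)\leq1$. Thus $f''$ is a multiple of a power of $x$ and also of a power of $y$, and no exponent exceeds two. Among the nine polynomials $x^a+y^b$ with $a,b\in\{0,1,2\}$, the only proportional pairs are $(0,0),(1,1)$ and $(1,2),(2,1)$.
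\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:restricted}]
All exponents are negative. By Lemma \ref{lem:basic}(d) and (b), $N(D)\leq2$ in the concordant case and $N(D)\leq3$ in the discordant case. For \eqref{eq:dis}, the zeros lie in the interval where $\Phi,\Psi>0$. There $P,R<0$, so $H<0$ and $N(D)\leq1$. This proves the first part of \eqref{eq:goal}.

Suppose that $\bv^\top\partial Q(\tau,\btheta)/\partial\btheta$ vanishes at $d$ levels, and let $f$ be its derivative in $\tau$. If $f\not\equiv0$, then $N(f)\geq d-1$. But $f$ is the limit of $\{Q'(\cdot,\btheta+h\bv)-Q'(\cdot,\btheta)\}/h$, so $N(f)\leq d-2$ by (F1). Hence $f\equiv0$. For $a,b<0$, the functions $x^a$, $x^a\log x$, $y^b$ and $y^b\log y$ are linearly independent. This gives $v_2=\cdots=v_d=0$, and then $v_1=0$. So the matrix is nonsingular.

By the inverse function theorem, the quantile at a $d$th level can be varied while those at any $d-1$ levels stay fixed. Fewer than $d$ levels therefore never suffice.
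\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:qir}]
The conditional quantile function is smooth with a positive derivative near $\tau_k$. So the conditional $\tau_k$-quantile is unique, and the density there is positive. Hence $\bar L(\bbeta)=0$ if and only if $Q_k(\bbeta)=Q_k(\bbeta_0)$ almost surely for all $k$. By Theorem \ref{thm:restricted} and Lemma \ref{lem:coincide}, this gives $\bX^\top\bbeta_j=\bX^\top\bbeta_{0j}$ almost surely for all $j$, and so $\bbeta=\bbeta_0$.

If $\bv^\top\Omega_1\bv=0$ with $\bv=(\bv_1^\top,\ldots,\bv_d^\top)^\top$, the vector with entries $g_j'(\bX^\top\bbeta_{0j})\bX^\top\bv_j$ is almost surely in the kernel of the matrix in Theorem \ref{thm:restricted}. Thus $\bX^\top\bv_j=0$ almost surely, and $\bv=\mathbf{0}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:moments}]
Let $Q\neq\widetilde Q$. By Theorem \ref{thm:restricted}, $Q-\widetilde Q$ changes sign at points $t_1,\ldots,t_m$ with $m\leq d-1$. Then $\int_0^1(Q-\widetilde Q)\prod_i(\tau-t_i)\,d\tau\neq0$. The first $d$ L-moments are the integrals of the quantile function against a basis of the polynomials of degree less than $d$, so they cannot all agree.

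For moments, let $G$ be a polynomial with $G'(u)=\prod_i\{u-Q(t_i)\}$. For $u$ between $Q(\tau)$ and $\widetilde Q(\tau)$, the factor $u-Q(t_i)$ has the sign of $\tau-t_i$. Hence $G(Q)-G(\widetilde Q)$ has one strict sign outside a finite set, and its integral over $(0,1)$ is nonzero. Since $G$ has degree at most $d$, the first $d$ moments cannot all agree.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stationary}]
We adapt the alternation argument for Chebyshev systems and unisolvent families \citep{Tor,KS}. It suffices to take $e>0$. Let $r_k(\btheta)=Q(\tau_k,\btheta)-Q(\tau_k,\btheta_0)$. By Theorem \ref{thm:restricted}, Lemma \ref{lem:coincide} and the inverse function theorem, there exist $e_1>0$ and $C_1\geq1$ with the following property. If any $d$ of the $r_k$'s are given values of modulus at most $h\leq e_1$, then exactly one $\btheta\in\Theta_d$ attains them, and it satisfies $\|\btheta-\btheta_0\|\leq C_1h$ and $\max_k|r_k(\btheta)|\leq C_1h$. Set $e_0=e_1/(2C_1)$.

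Let $\btheta$ be stationary. If all $\psi_k$ vanish, then $|r_k(\btheta)|\leq e$ for all $k$, and we are done. Otherwise, we claim that $d+1$ of the $\psi_k$'s are nonzero and alternate in sign. If not, the nonzero ones form $m\leq d$ consecutive blocks of constant sign. By \eqref{eq:stationary}, the $m$ block sums of $|\psi_k|\partial Q(\tau_k,\btheta)/\partial\btheta$ are linearly dependent. Append the gradients at $d-m$ further levels above $\tau_K$. The determinant of these $d$ vectors is a positive combination of determinants from Theorem \ref{thm:restricted}, taken at increasing levels. By continuity these all have the same strict sign, a contradiction.

Let $\mathcal{K}$ be the set of these $d+1$ indices, and let $\sigma_k$ be the sign of $\psi_k$. Convexity of $\ell_k$ gives $\sigma_kr_k(\btheta)\geq-e$ for $k\in\mathcal{K}$. Fix $i\in\mathcal{K}$, and choose $\btheta^*$ with $r_k(\btheta^*)=-2e\sigma_k$ for $k\in\mathcal{K}\setminus\{i\}$. Then $|r_i(\btheta^*)|\leq2C_1e$. If $\sigma_ir_i(\btheta)>2C_1e$, then $Q(\cdot,\btheta)-Q(\cdot,\btheta^*)$ shows $d+1$ alternating signs and has $d$ zeros, contrary to Theorem \ref{thm:restricted}. So $|r_i(\btheta)|\leq2C_1e$ for all $i\in\mathcal{K}$, and $\|\btheta-\btheta_0\|\leq2C_1^2e$.
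\end{proof}

\subsection{Proofs for unrestricted tail indices}

Lemmas \ref{lem:descartes} and \ref{lem:six} give $N(D)\leq6$. Lemmas \ref{lem:one}--\ref{lem:small} exclude $N(D)=6$ for $d=4$. The proof of Theorem \ref{thm:full} comes last.

The operator $\cL=(x\,d/dx-a_1)(x\,d/dx-a_2)$ annihilates $\Phi$. Since $(x\,d/dx-a)f=x^{a+1}(x^{-a}f)'$, (F2) gives:
\begin{itemize}
\item[(F3)] If $D$ shows an alternating sequence $(\sigma_0,\ldots,\sigma_m)$, then $\cL D=\pm\cL\Psi$ shows $(\sigma_2,\ldots,\sigma_m)$.
\end{itemize}
By direct calculation,
\begin{equation}\label{eq:L}
\cL y^{b_i}=y^{b_i}(a_1a_2+b_iSz+u_iz^2)=u_iy^{b_i-2}+v_iy^{b_i-1}+w_iy^{b_i},
\end{equation}
where
\[
u_i=b_i(b_i-1),\qquad v_i=b_i(S+2-2b_i),\qquad w_i=(b_i-a_1)(b_i-a_2).
\]
Tildes will denote reflected objects. Thus $\widetilde\cL$ annihilates $\Psi$, $\tilde u_i=a_i(a_i-1)$, $\tilde v_i=a_i(T+2-2a_i)$ and $\tilde w_i=(a_i-b_1)(a_i-b_2)$.

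\begin{lemma}\label{lem:descartes}
The function $\cL\Psi$ has at most five zeros in $(0,1)$, and hence $N(D)\leq7$. If it has five, then
\begin{itemize}
\item[(i)] $u_1w_2$, $u_2w_1$, $(\eps-1)(\eps-2)u_1u_2$ and $(1-\eps)u_1v_2$ are positive;
\item[(ii)] $(1-\eps)S/(b_1-1)>6$;
\item[(iii)] $|w_1|>|u_1|$ and $2|\eps-2||w_1|>(\eps+1)|v_1|$.
\end{itemize}
If $\widetilde\cL\Phi$ has five zeros in $(0,1)$, the reflected statements \textup{(i$^*$)--(iii$^*$)} hold.
\end{lemma}

\begin{proof}
By \eqref{eq:L}, $\cL\Psi=\sum_{i=1}^6c_iy^{\lambda_i}$ with $\lambda_1<\cdots<\lambda_6$ and $c_1\neq0$. Descartes' rule for real exponents gives at most five positive zeros, and five only if all $c_i$ are nonzero.

Suppose that there are five in $(0,1)$, and let $\Gamma_i=c_i\prod_{k\neq i}(\lambda_i-\lambda_k)$. For $i<j$, apply the four operators $y\,d/dy-\lambda_k$ with $k\neq i,j$. The result is $(\Gamma_jy^{\lambda_j}-\Gamma_iy^{\lambda_i})/(\lambda_j-\lambda_i)$, and it has a zero in $(0,1)$ by Rolle's theorem. Hence $\Gamma_j/\Gamma_i>1$. For the exponents $b_1-2,b_1-1,b_1$ and $b_2-2,b_2-1,b_2$, the values of $-\Gamma_i/\eps$ are, respectively,
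\begin{align*}
&B_1\times\big\{2(\eps+1)(\eps+2)u_1,\quad(1-\eps^2)v_1,\quad2(\eps-1)(\eps-2)w_1\big\},\\
&B_2\times\big\{2(\eps-1)(\eps-2)u_2,\quad(1-\eps^2)v_2,\quad2(\eps+1)(\eps+2)w_2\big\}.
\end{align*}
All six have the same sign, which gives (i). The first three increase in modulus, which gives (iii). The ratio of the second to the first exceeds one, and $v_1/u_1=S/(b_1-1)-2$, which gives (ii).
\end{proof}

\begin{lemma}\label{lem:six}
For $D=\Phi\pm\Psi$, we have $N(D)\leq6$.
\end{lemma}

\begin{proof}
Suppose that $N(D)=7$. By (F3) and its reflection, (i)--(iii) and (i$^*$)--(iii$^*$) all hold. By reflection, assume that $a_1<b_1$. Then $\tilde w_1>0$, so $\tilde u_2>0$ by (i$^*$), that is, $a_2\notin[0,1]$.

\emph{Case 1: $b_2<a_2$.} Here $w_1,w_2<0$, so $b_1,b_2\in(0,1)$ by (i). Hence $a_2>1$, $T<1$ and $\eps<1$, and (ii) gives $S<0$. It follows that $a_1<0$ and $0<\delta-1=S-2a_1<2|a_1|$. Thus $(\delta-1)T/(1-a_1)<2$, contrary to (ii$^*$).

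\emph{Case 2: $b_1<a_2<b_2$.} Here $w_1<0$ and $\tilde w_2<0$, so $b_2,a_1\in(0,1)$ by (i) and (i$^*$). Then $a_2\in(0,1)$, a contradiction.

\emph{Case 3: $a_2<b_1$.} All $w_i$ and $\tilde w_i$ are positive, so no exponent lies in $[0,1]$. If $b_1<0$, then $S<0$, and (ii) gives $\eps<1$ and hence $b_2<0$. But then $T/(a_1-1)=(1+|b_1|+|b_2|)/(1+|a_1|)\in(0,2)$, contrary to (ii$^*$). So $b_1>1$. If $a_1>1$, then $0<w_1<u_1$, contrary to (iii). So $a_1<0$. If $a_2>1$, then $\delta>1$, $\tilde u_1>0$ and $\tilde v_2>0$, contrary to (i$^*$).

We are left with $a_1<a_2<0$ and $b_1>1$. By Lemma \ref{lem:basic}(b), $D=\Phi+\Psi$. Since $D>0$ near $x=0$, it shows eight alternating signs ending with $-$, and $\cL\Psi$ shows six ending with $-$. But $\cL\Psi>0$ near $x=1$, because $u_1>0$. This gives six zeros, contrary to Lemma \ref{lem:descartes}.
\end{proof}

\begin{lemma}\label{lem:one}
Let $f=c_1x^{\alpha_1}-c_2x^{\alpha_2}+c_3y^{\gamma_1}+c_4y^{\gamma_2}$, where $c_i>0$, $\alpha_1<\alpha_2$ and $\gamma_1<\gamma_2$. If $f$ shows $(-,+,-)$ on an interval, then there exist a point $x$ of the interval and a number $R\in(0,\gamma_2)$ such that
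\[
zR<-\alpha_2\qquad\text{and}\qquad(R-\gamma_1)(\gamma_2-R)<R/x.
\]
In particular, $N(f)\leq2$ unless $\alpha_2<0<\gamma_2$.
\end{lemma}

\begin{proof}
Between the two points where $f<0$, the function $c_2x^{\alpha_2}-c_1x^{\alpha_1}$ is positive. The logarithm of its ratio to $c_3y^{\gamma_1}+c_4y^{\gamma_2}$ has the sign of $-f$, and so has an interior local minimum. Define $P$, $R$ and $H$ for these two functions as in \eqref{eq:riccati}. Then $P>\alpha_2$ and $\gamma_1<R<\gamma_2$. At the minimum, $H=0$, so $P=-zR$, and
\begin{align*}
0\leq y^2H'&=-\frac{(P-\alpha_1)(P-\alpha_2)+P}{z^2}+R-(R-\gamma_1)(\gamma_2-R)\\
&<\frac Rx-(R-\gamma_1)(\gamma_2-R).
\end{align*}
This gives $R>0$ and both inequalities.
\end{proof}

\begin{lemma}\label{lem:con}
For $D$ in \eqref{eq:con}, we have $N(D)\leq5$.
\end{lemma}

\begin{proof}
Suppose that $N(D)=6$. Then $\kappa>1$, since otherwise $D>0$. Near $x=0$, $D$ has the sign of $-a_1$, and near $x=1$ it has that of $-b_1$. These signs agree, so $a_1,b_1<0$ by Lemma \ref{lem:basic}(c). Both $\cL D$ and $\widetilde\cL D$ then show $(+,-,+,-,+)$. By reflection, assume that $a_2>b_2$. Lemma \ref{lem:basic}(d) gives $a_2>0$.

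\emph{Case 1: $b_2<0$.} As $x\to1$, $\widetilde\cL D\to b_1b_2(1-\kappa)<0$. So $\widetilde\cL D=\widetilde\cL\Phi$ has five zeros. Since $T<0$, (ii$^*$) gives $\delta<1$. Then $a_1<0<a_2<1$ and $(\delta-1)(\delta-2)\tilde u_1\tilde u_2<0$, contrary to (i$^*$).

\emph{Case 2: $0<b_2<1$.} If $a_2<1$, then $D''>0$. Otherwise, Lemma \ref{lem:one} applies to $D''$ with $\gamma_2=b_2-2<0$. Both contradict $N(D'')\geq4$.

\emph{Case 3: $b_2>1$.} Since $a_1a_2<0<u_i$, the quadratics in \eqref{eq:L} factor as $u_i(z+\nu_i)(z-\zeta_i)$ with $\nu_i,\zeta_i>0$. The second one equals $w_2<0$ at $z=-1$, so $\nu_2>1$. Apart from a possible common root $\zeta_1=\zeta_2$, the zeros of $\cL D$ are the solutions of
\begin{equation}\label{eq:M}
M(z)\frac{z-\zeta_1}{z-\zeta_2}=\frac{\kappa u_2}{u_1}>0,\qquad M(z)=(1+z)^\eps\frac{z+\nu_1}{z+\nu_2}.
\end{equation}
They lie to the left or to the right of both $\zeta_1$ and $\zeta_2$. As $\eps>1$, each term of
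\[
m(z):=\frac{d\log M}{dz}=\frac{\eps-1}{1+z}+\frac{\nu_2-1}{(1+z)(z+\nu_2)}+\frac1{z+\nu_1}
\]
is positive and decreasing. If $\zeta_2\leq\zeta_1$, the left-hand side of \eqref{eq:M} increases on each side, so there are at most two solutions.

If $\zeta_1<\zeta_2$, it is below $M(\zeta_1)$ for $z<\zeta_1$, and above $M(\zeta_2)>M(\zeta_1)$ for $z>\zeta_2$. All solutions are therefore on one side. Its critical points satisfy $m(z)(z-\zeta_1)(z-\zeta_2)=\zeta_2-\zeta_1$. This product decreases on $(0,\zeta_1)$ and, term by term, increases on $(\zeta_2,\infty)$. So there are again at most two solutions. Hence $\cL D$ has fewer than four zeros, a contradiction.
\end{proof}

\begin{lemma}\label{lem:large}
For $D$ in \eqref{eq:dis} with $\eps>1$, we have $N(D)\leq5$.
\end{lemma}

\begin{proof}
Suppose that $N(D)=6$. Near $x=0$ we have $\Phi>0>\Psi$, so $D>0$. Then $D>0$ near $x=1$ as well, which forces $b_1>0$. Hence $b_2>1$ and $T>0$.

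\emph{Case 1: $0<a_1<1$.} The function $\widetilde\cL D$ shows $(+,-,+,-,+)$, and it is negative near $x=0$ because $\tilde u_1<0$. So it has five zeros. Then (ii$^*$) gives $\delta>1$, so that $a_2>1$, and (i$^*$) gives $\delta<2$.

If $b_1>1$, then $-D''$ has exactly one negative coefficient, that of $y^{b_2-2}$, and $b_2-2>0$. The reflection of Lemma \ref{lem:one} gives $N(D'')\leq2$, a contradiction.

If $b_1<1$, we use (iii$^*$), which reads
\[
2(2-\delta)|b_1-a_1|(b_2-a_1)>(\delta+1)a_1(b_1+b_2+1-2a_1).
\]
Since $2|b_1-a_1|<\delta+1$ and $b_2-a_1<b_1+b_2+1-2a_1$, we get $2-\delta>a_1$, that is, $a_2<2$. All coefficients of $D'''$ are then positive, except possibly that of $y^{b_2-3}$, and both exponents of $x$ are negative. The reflection of Lemma \ref{lem:one} gives $N(D''')\leq2$, whereas $N(D''')\geq3$.

\emph{Case 2: $a_1\notin[0,1]$ and $b_1>1$.} If $a_1>1$, then $D'=\Phi'+\Psi'$ is concordant with positive exponents, so $N(D')\leq4$ by Lemma \ref{lem:basic}(c). If $a_1<0$, then $S>0$ by Lemma \ref{lem:basic}(b), so $a_2>1$ and $\Phi>1-x=y>\Psi$. Both contradict $N(D)=6$.

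\emph{Case 3: $a_1\notin[0,1]$ and $b_1<1$.} Again $a_2>1$, by Lemma \ref{lem:basic}(b) if $a_1<0$. Since $D'$ shows $(-,+,-,+,-,+)$, it has a local maximum at some $\xi$ such that $D'(\xi)>0$ and $D''$ shows $(-,+,-)$ on $(\xi,1)$. Set $j=2-a_2$ and $m=b_2-2$. Apply Lemma \ref{lem:one} to $D''$, with $\alpha_2=-j$, $\gamma_2=m$ and $\gamma_1=b_1-2<-1$. We obtain $0<j<1$, $m>0$ and, at some $x>\xi$,
\[
m<R+\frac{R}{x(1+R)}<\frac{jy}x\Big(1+\frac1{x+jy}\Big).
\]
It follows that
\begin{equation}\label{eq:m}
m<2y/x\qquad\text{and}\qquad m<jy(1+x)/x^2.
\end{equation}
Both bounds decrease in $x$, so they also hold at $\xi$. From now on take $x=\xi$, so that $D''=0$ and
\begin{align*}
0<D'-xD''={}&a_1(2-a_1)x^{a_1-1}-\kappa a_2(2-a_2)x^{a_2-1}\\
&+\kappa b_1y^{b_1-2}\{1-(2-b_1)x\}-(m+2)(1+mx)y^m.
\end{align*}
The first term is at most one, the second is negative, and the third is at most one by Bernoulli's inequality. Hence
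\begin{equation}\label{eq:concave}
\log(1+m/2)+\log(1+mx)+m\log y<0.
\end{equation}
The left-hand side is concave in $m$ and vanishes at $m=0$. At $m=2y/x$ it equals $\omega(x)=-\log x+\log(3-2x)+2(y/x)\log y$. We have $\omega(1/2)=0$. On $(0,1/2]$ we have $-\log y-x\leq x^2$, and so
\[
\omega'(x)=-\frac1x-\frac2{3-2x}+\frac{2(-\log y-x)}{x^2}<0.
\]
Thus $\omega\geq0$ on $(0,1/2]$, and \eqref{eq:m} and \eqref{eq:concave} force $x>1/2$ and $m<2$.

Finally, $D''=0$ implies $(m+2)(m+1)y^m<(2-j)(1-j)x^{-j}$. By concavity of its logarithm, $(1+m/2)(1+m)\geq6^{m/2}$ on $[0,2]$. Therefore
\[
(\sqrt6\,y)^m<(1-j/2)(1-j)2^j\leq e^{-j(3/2-\log2)}<e^{-0.8j}.
\]
In particular $y<1/\sqrt6$, so $x>0.59$ and $(1+x)/x^2<4.6$. Also, $-y\log(\sqrt6\,y)\leq1/(\sqrt6\,e)<0.16$. The second bound in \eqref{eq:m} now gives
\[
0.8j<-m\log(\sqrt6\,y)<4.6\times0.16\,j=0.736j,
\]
a contradiction.
\end{proof}

\begin{lemma}\label{lem:small}
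For $D$ in \eqref{eq:dis} with $\eps<1$, we have $N(D)\leq5$.
\end{lemma}

\begin{proof}
Suppose that $N(D)=6$. The function $\Psi$ is positive exactly on $J=(1-\kappa^{1/\eps},1)$, and $D>0$ outside $J$. So $\Lambda=\log(\Phi/\Psi)$ has six sign changes on $J$. With $s=-\log x$ and $t=-\log y$,
\[
\Lambda=-a_1s+b_1t-\log\kappa+\Lambda_1+\Lambda_2,\quad\Lambda_1=\log(1-\kappa x^\delta),\quad\Lambda_2=-\log(1-y^\eps/\kappa).
\]

\emph{Elimination of $a_1$ and $b_1$.} Let $h=t+sz>0$, and let a subscript $z$ denote differentiation in $z$, so that $h_z=s$. Define linear operators by $Vf=f+sxf'$ and $Uf=h(xf')_z-Vf$. Then $(Vf)_z=s(xf')_z$, and
\[
\Big(\frac fs\Big)'=\frac{Vf}{xs^2},\qquad\Big(\frac{Vf}h\Big)_z=\frac{s\,Uf}{h^2},\qquad(Uf)_z=hy^3(xyf')''.
\]
By (F2), $U\Lambda$ has at least four sign changes on $J$. We show that it has at most two. Since $Us=Ut=0$ and $U1=-1$,
\begin{equation}\label{eq:U}
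U\Lambda=\log\kappa+U\Lambda_1+U\Lambda_2,\qquad(U\Lambda_1)_z=hy^3F,\qquad(U\Lambda_2)_z=hy^3G,
\end{equation}
where $F=(yP)''$ on $(0,1)$ and $G=(xR)''$ on $J$. Moreover, $U\Lambda_1=O(x^\delta s)\to0$ as $x\to0$, and $U\Lambda_2=O(y^\eps t)\to0$ as $x\to1$.

\emph{Signs of $F$ and $G$.} Let
\[
C=a_1+a_2-2P=\delta\,\frac{1+\kappa x^\delta}{1-\kappa x^\delta}>\delta,\qquad\Delta=\frac{1+x}y-C.
\]
From \eqref{eq:riccati}, $2xC'=C^2-\delta^2$ and $2x\Delta'=\Delta(\Delta+2C)+\delta^2-1$. These give
\begin{equation}\label{eq:F}
F=\frac{y(C^2-\delta^2)\Delta}{4x^2},\qquad x(\log|F|)'=\frac32(C-1)-\frac{1-\delta^2}{2\Delta}.
\end{equation}
The function $\Delta$ tends to $1-\delta$ at $x=0$ and to $+\infty$ at $x=1$. At each of its zeros, $\Delta'$ has the sign of $\delta-1$. Hence there is $x_F\in[0,1)$ such that $F<0$ on $(0,x_F)$ and $F>0$ on $(x_F,1)$, with $x_F=0$ if $\delta<1$.

The reflected formulas hold for $G$, with $\widetilde C=\eps(\kappa+y^\eps)/(\kappa-y^\eps)$ and $\widetilde\Delta=(1+y)/x-\widetilde C$. Here $\widetilde\Delta$ tends to $1-\eps>0$ at $y=0$ and to $-\infty$ at the left end of $J$, and its derivative in $y$ is negative at each of its zeros. Hence there is $x_G\in J$ such that $G<0$ to its left and $G>0$ to its right.

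\emph{The case $x_G\leq x_F$.} On $[x_G,x_F]$, both $U\Lambda_1$ and $U\Lambda_2$ are negative, by their monotonicity and their limits. Since $\log\kappa<0$, so is $U\Lambda$. By \eqref{eq:U}, $U\Lambda$ decreases to the left of this interval and increases to its right. It therefore has at most two sign changes.

\emph{The case $x_F<x_G$.} We claim that, wherever $F>0$,
\[
Z:=3(C+1)\Delta-(1-\delta^2)>0.
\]
This is clear for $\delta>1$. For $\delta<1$, at a zero of $Z$ we have $0<\Delta<1/3$, and the formulas for $C'$ and $\Delta'$ give $xZ'=6(C+1)\Delta(\Delta-1)<0$. As $Z\to+\infty$ when $x\to1$, there is no such zero, and the claim follows.

By the claim and \eqref{eq:F}, $(\log F)'>-3/x$ wherever $F>0$. Wherever $G<0$, we have $\widetilde\Delta<0$, and the reflection of \eqref{eq:F} gives
\[
-y(\log|G|)'>\frac32(\widetilde C-1)>\frac32\Big(\frac{1+y}x-1\Big)=\frac{3y}x.
\]
So $F/|G|$ strictly increases on $J\cap(x_F,x_G)$. Also, $F+G$ is negative to the left of this interval and positive to its right. Thus $F+G$ changes sign at most once on $J$, and $U\Lambda$ changes sign at most twice.
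\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:full}]
Lemmas \ref{lem:six} and \ref{lem:con}--\ref{lem:small} give the second part of \eqref{eq:goal}, so any $d+3$ levels determine $\cG_d$. Example \ref{ex:six} gives six levels that do not determine $\cG_4$.

It remains to show that arbitrary levels $\tau_1<\cdots<\tau_K$ fail when $(d,K)=(4,5)$ or $(5,7)$. Consider
\[
D=x^{a_1}+B_2y^{b_2}-A_2x^{a_2}-B_1y^{b_1},
\]
with $B_2=1$ and $A_2=B_1$ if $d=4$. This is a difference of two derivatives of members of $\cG_d$, and it has $K$ free parameters. By \eqref{eq:identity}, it vanishes identically when $a_1=b_1=1$, $a_2=b_2=2$ and all coefficients equal one. Its derivative at this point, in any nonzero parameter direction, is a nonzero function
\[
f=p(x)+(c_1x+c_2x^2)\log x+(c_3y+c_4y^2)\log y,
\]
where $p$ is a polynomial of degree at most two, and $p=c_0(1-xy)$ if $d=4$.

We claim that $N(f)\leq K-1$. For $d=5$, $x^2y^2f'''$ is a polynomial of degree at most three. So $f$ has at most six zeros by Rolle's theorem, and at most two if this polynomial vanishes. For $d=4$, \eqref{eq:goal} and (F1) give $N(f)\leq5$. If $c_0\neq0$, then $N(f)$ is even, because $f$ tends to $c_0$ at both endpoints. Hence $N(f)\leq4$, and (F1) extends this to $c_0=0$.

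Choose $\tau_{K+1}\in(\tau_K,1)$, and map the $K$ parameters to the integrals $\int_{\tau_k}^{\tau_{k+1}}D\,dx$, $1\leq k\leq K$. A nonzero direction in the kernel of the Jacobian would give an $f$ that changes sign in all $K$ intervals. So the Jacobian is nonsingular, and the map attains $(0,\ldots,0,\eta)$ for some $\eta\neq0$. Choose the locations of the two corresponding quantile functions so that they agree at $\tau_1$. They then agree at $\tau_1,\ldots,\tau_K$ and differ at $\tau_{K+1}$.
\end{proof}

\end{document}
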